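# Rank-Free Iteration Bounds from the Best Starting Point in a Wide Neighborhood for Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many iterations a wide neighborhood interior-point method needs from the best starting point with a given duality gap. Take any strictly feasible symmetric cone program, a centering parameter $\tau\le1/4$ and a continuous commutative scaling. We show that, from some starting point, Newton steps of prescribed lengths reduce the gap by a factor $\varepsilon$ in a number of iterations independent of the rank and of the data. This number is $\mathcal O(\log^2\varepsilon^{-1})$ if $\tau\le1/\log\varepsilon^{-1}$, and $\mathcal O(\varepsilon^{-\tau/(1-\tau)})$ for fixed $\tau>0$. The same orders hold from some infeasible point within any fixed relative Frobenius distance of the usual start $x=s=\rho e$, provided that $\rho e$ dominates a complementary optimal pair. For feasible starts both orders are optimal among rank-free bounds. We prove this for the first order with the classical direction and starts in a sufficiently tight one-sided neighborhood, and for the second also with the direction of Liu, Yang and Liu and all starts in their neighborhood. The good starting point depends on the problem, and we prove only its existence.

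**Keywords** Jordan algebra · Symmetric cone programming · Wide neighborhood · Starting point · Iteration complexity

## 1 Introduction

The iteration bounds of interior-point methods (IPMs) have grown with the size of the problem ever since the first one, due to Karmarkar [1]. For symmetric cone programming (SCP), the work of Nesterov and Todd [2], Faybusovich [3], and Schmieta and Alizadeh [4] gives $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations in a small neighborhood of the central path, where $r$ is the rank of the cone. Infeasible starting points were analyzed by Zhang [5] and Mizuno [6], and for SCP by Rangarajan [7].

Wide neighborhoods bound the complementarity eigenvalues from below only. Ai and Zhang [8] found one in which the $\sqrt r$ bound is retained, and Li and Terlaky [9] carried it over to semidefinite programming (SDP). Liu, Yang and Liu [10] treated SCP. With the Nesterov–Todd (NT) scaling they obtained $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations from any feasible point of the neighborhood, and $\mathcal O(r^{1.5}\log\varepsilon^{-1})$ from the infeasible point $x=s=\rho e$. For infeasible starts, an arc search lowers the exponent to $5/4$ [11], and a small neighborhood gives the exponent $1$ [12].

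The factor $\sqrt r$ can be reduced by changing the barrier. Lee and Sidford [13] for linear programming (LP), and Song and Zhang [14] for SDP, replace $r$ by the number of equality constraints, up to logarithms. Smaller exponents are known for special problems [15, 16]. These bounds remain polynomial in a dimension. In the other direction, Todd and Ye [17] and Deza et al. [18] gave lower bounds polynomial in $r$ for particular starting points. The lower bound of Allamigeon et al. [19] covers a whole wide neighborhood, but at an accuracy with exponentially many digits.

The algorithm of [10] accepts any starting point in its neighborhood, and its analysis draws no benefit from this freedom. We therefore ask: *how many iterations are needed from the best starting point?* The initial gap is prescribed, so one cannot simply begin at a solution. We have not seen this question in the literature. The answer is expressed through

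$$\Lambda(\varepsilon):=\int_\varepsilon^1 y^{-1-\chi/2}\,dy,\qquad \chi:=\frac{\tau}{1-\tau},\tag{1}$$

where $\tau\in[0,1/4]$ is the centering parameter. The square $\Lambda(\varepsilon)^2$ is of order $\log^2\varepsilon^{-1}$ if $\tau\le1/\log\varepsilon^{-1}$, and of order $\varepsilon^{-\chi}$ for fixed $\tau>0$.

Let $0<\delta\le1/2$. We prove that every strictly feasible problem has a starting point, with all complementarity eigenvalues at least $1-\delta$ times their mean, from which $\mathcal O(\Lambda(\varepsilon)^2/\delta)$ steps suffice (Theorem 6.2). Theorem 6.1 is the infeasible counterpart. The barrier and the Newton system are unchanged, and the step sizes depend only on $\varepsilon$, $\tau$ and $\delta$.

For feasible starts there are matching lower bounds. Theorem 7.1 covers the direction and the whole neighborhood of [10], with constants depending on $\tau$. Theorem 7.2 covers the classical direction and small $\delta$, with absolute constants. No rank-free bound exists if the start must lie in a two-sided neighborhood (Corollary 7.1). Thus wide neighborhoods always contain fast Newton trajectories, and small ones need not.

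We do not obtain a faster solver, because we know no way of finding the starting point without solving the problem. The proof prescribes the *last* iterate, estimates the earlier ones backwards, and concludes by degree theory. The balance between the sum of the step sizes and the sum of their squares goes back to the $\mathcal O(nL^2)$ bound of Monteiro, Adler and Resende [20] for primal–dual affine scaling. Reading the iteration backwards is what removes the dimension. Our lower bounds borrow the use of many redundant constraints from [18].

Sections 2 and 3 fix the setting. Section 4 proves a one-step inequality, and Sect. 5 selects the step sizes. The upper bounds are in Sect. 6 and the lower bounds in Sect. 7. Section 8 concludes.

## 2 Euclidean Jordan Algebra and Symmetric Cones

We use the standard theory in [21]. Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, norm $\|\cdot\|_F$ and self-dual cone of squares $\mathcal K$. We write $x\succeq s$ if $x-s\in\mathcal K$, and $x\succ s$ if $x-s\in\operatorname{int}\mathcal K$. The projection of $x$ onto $\mathcal K$ is $[x]_+$. The quadratic representation $Q_p$ of $p\succ0$ is positive definite and maps $\mathcal K$ onto itself. Two elements operator commute exactly when they share a Jordan frame.

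For an *interior point* $z=(x,s)$, meaning $x,s\succ0$, put

$$\mu(z):=\langle x,s\rangle/r,\qquad\lambda(z):=\lambda_{\min}(Q_{x^{1/2}}s)\le\mu(z).$$

**Proposition 2.1** ([4, Proposition 21]) *The spectrum of $Q_{x^{1/2}}s$ does not change when $(x,s)$ is replaced by $(s,x)$, or by $(Q_px,Q_{p^{-1}}s)$ with $p\succ0$.*

**Lemma 2.1** *Let $z=(x,s)$ be an interior point and $a>0$.*

(i) *The conditions $\lambda(z)\ge a$, $s\succeq ax^{-1}$ and $x\succeq as^{-1}$ are equivalent, and they define a convex set of interior points.*

(ii) *Every primitive idempotent $c_1$ satisfies $\langle x,c_1\rangle\langle s,c_1\rangle\ge\lambda(z)$.*

*Proof* The equivalences follow by applying $Q_{x^{-1/2}}$ to $Q_{x^{1/2}}s\succeq ae$, and by symmetry. The set is convex because the second derivative of $x\mapsto x^{-1}$ in a direction $h$ is $2Q_{x^{-1/2}}(Q_{x^{-1/2}}h)^2\succeq0$.

For (ii), let $x=\sum\xi_id_i$ be a spectral decomposition. The numbers $\langle d_i,c_1\rangle$ are nonnegative and sum to $1$. So $\langle x,c_1\rangle\langle x^{-1},c_1\rangle\ge1$ by the Cauchy–Schwarz inequality. Now use $s\succeq\lambda(z)x^{-1}$. □

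We also need the general homotopy invariance of the Brouwer degree, in the following form.

**Proposition 2.2** (see [22]) *Let $U$ be relatively open in $[0,1]\times\mathbb R^n$, and let $F:U\to\mathbb R^n$ be continuous with $F^{-1}(0)$ compact. Suppose that $F(0,\cdot)$ has exactly one zero, and is continuously differentiable near it with nonsingular derivative. Then $F(1,\cdot)$ has a zero.*

## 3 Problem Background

For a surjective linear map $A:\mathcal J\to\mathbb R^m$, the problems are

$$\text{(P)}\quad\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad\text{(D)}\quad\max\{\langle b,y\rangle:A^*y+s=c,\ s\in\mathcal K\}.$$

Let $\mathcal F^0$ be the set of interior points $(x,s)$ that are feasible for some $y$.

Throughout, $0\le\tau\le1/4$. We fix a *continuous* rule $z\mapsto p\succ0$ such that $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$ operator commute. The NT, $xs$ and $sx$ scalings are examples. With $\Delta\tilde x=Q_p\Delta x$ and $\Delta\tilde s=Q_{p^{-1}}\Delta s$, the search direction solves

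$$\begin{aligned}&A\Delta x=b-Ax,\qquad A^*\Delta y+\Delta s=c-s-A^*y,\\&\tilde s\circ\Delta\tilde x+\tilde x\circ\Delta\tilde s=\tau\mu e-\tilde x\circ\tilde s+(\omega-1)[\tau\mu e-\tilde x\circ\tilde s]_+ .\end{aligned}\tag{2}$$

The weight $\omega=1$ gives the classical direction, and $\omega=\sqrt r$ gives that of [10]. The two coincide when $\lambda(z)\ge\tau\mu(z)$. System (2) has a unique solution [4]. Its part $\Delta z=(\Delta x,\Delta s)$ is continuous in $z$ and independent of $y$, so we usually omit $y$.

A *run* of length $K$ is a sequence of interior points $z^0,\dots,z^K$ with $z^{k+1}=z^k+\alpha_k\Delta z^k$ and $\alpha_k\in[0,1]$. We write $\mu_k=\mu(z^k)$ and $\lambda_k=\lambda(z^k)$. The primal and dual residuals at $z^k$ are the initial ones multiplied by $\nu_k:=\prod_{i<k}(1-\alpha_i)$.

## 4 Starting Points in the Wide Neighborhood

For $0<\delta\le1$ and $0<\beta\le1/2$, the negative infinity neighborhood and the neighborhood of [10] are the sets of interior points

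$$\mathcal N_\infty^-(\delta):=\{z:\lambda(z)\ge(1-\delta)\mu(z)\},\qquad\mathcal N(\tau,\beta):=\{z:\|[\tau\mu e-Q_{x^{1/2}}s]_+\|_F\le\beta\tau\mu\}.$$

For $\delta\le1/2$ one has $\mathcal N_\infty^-(\delta)\subset\mathcal N(\tau,\beta)\subset\mathcal N_\infty^-(1-\tau/2)$. We consider two classes of starting points.

**(F)** The set $\mathcal F^0$ is nonempty, and $z^0\in\mathcal F^0$.

**(I)** There are a feasible pair $(x^*,s^*)$ and $\rho>0$ with $\langle x^*,s^*\rangle=0$ and $x^*+s^*\preceq\rho e$. The starting point is $x^0=s^0=v$ with $v\succ\rho e$.

The usual analysis bounds the smallest eigenvalue after a step from below, and the rank enters through the second-order term. The bound from above contains no rank.

**Lemma 4.1** *If a run satisfies $\lambda_k\ge\tau\mu_k$, then*

$$\lambda_{k+1}\le(1-\alpha_k)\lambda_k+\alpha_k\tau\mu_k+\tfrac14\alpha_k^2\mu_k.\tag{3}$$

*Proof* Drop the index $k$, and let $(\tilde x^+,\tilde s^+)$ be $z^{k+1}$ in the scaling chosen at $z^k$. Write $\tilde x=\sum\xi_ic_i$ and $\tilde s=\sum\zeta_ic_i$ in a common Jordan frame, with $\xi_1\zeta_1=\lambda$. The inner product of the last equation of (2) with $c_1$ gives

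$$\zeta_1\langle\tilde x^+,c_1\rangle+\xi_1\langle\tilde s^+,c_1\rangle=2\lambda-\alpha(\lambda-\tau\mu).$$

By the arithmetic–geometric mean inequality, Lemma 2.1(ii) and Proposition 2.1, the left side is at least $2\sqrt{\lambda\lambda_{k+1}}$. Square, divide by $4\lambda$, and use $(\lambda-\tau\mu)^2\le\lambda\mu$. □

## 5 Step Size Selection

A *schedule* is a sequence $a_0\ge\dots\ge a_{K-1}\ge0$. It defines the step sizes $\alpha_k=a_k/(1+a_k)$ and the numbers

$$\theta_k:=\prod_{i<k}(1+\tau a_i),\qquad\pi_k:=\nu_k\theta_k=\prod_{i<k}\big(1-(1-\tau)\alpha_i\big),\qquad E:=3a_0+\sum_{k<K}a_k^2\theta_k.$$

For $\delta,\varepsilon\in\,]0,1/2]$ we have two requirements.

A1. The accumulated error is small: $E\le\delta/8$.

A2. The nominal reduction of the gap is sufficient: $\pi_K\le\varepsilon/2$.

### 5.1 Technical Lemmas

The size estimate in the next proof is the standard one for infeasible iterates [5–7].

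**Lemma 5.1** *Let a run start in class (F) or (I) and satisfy $\lambda_k\ge\tau\mu_k$ for all $k$. Then there are numbers $q_k$ with*

$$\mu_{k+1}=\big(1-(1-\tau)\alpha_k\big)\mu_k-\alpha_k\nu_k(q_{k+1}-q_k),\qquad0\le q_k\le\mu_k/\nu_k+2\mu_0.\tag{4}$$

*Moreover, $\operatorname{tr}(x^k+s^k)\le C_0(1+\mu_0+\mu_k/\nu_k)$, where $C_0$ depends only on the problem and on $\rho$.*

*Proof* The trace of the last equation of (2) gives

$$\mu_{k+1}=\big(1-(1-\tau)\alpha_k\big)\mu_k+\langle x^{k+1}-x^k,s^{k+1}-s^k\rangle/r.$$

In class (F) the last term vanishes, and we take $q_k=0$. The trace bound follows from $\langle x^k,s'\rangle+\langle x',s^k\rangle=r\mu_k+\langle x',s'\rangle$, for a fixed $(x',s')\in\mathcal F^0$.

In class (I), put $\bar x=v-x^*$ and $\bar s=v-s^*$, so that $0\preceq\bar x,\bar s\preceq v$. Then

$$x^k-x^*-\nu_k\bar x\in\ker A,\qquad s^k-s^*-\nu_k\bar s\in\operatorname{range}A^*.\tag{5}$$

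Hence $x^{k+1}-x^k+\alpha_k\nu_k\bar x$ is orthogonal to $s^{k+1}-s^k+\alpha_k\nu_k\bar s$. Expanding gives the identity in (4) with

$$rq_k:=\langle x^k,\bar s\rangle+\langle\bar x,s^k\rangle+(1-\nu_k)\langle\bar x,\bar s\rangle\in\big[0,\ \langle x^k+s^k,v\rangle+r\mu_0\big].$$

The points $\hat x=x^*+\nu_k\bar x$ and $\hat s=s^*+\nu_k\bar s$ satisfy $\hat x,\hat s\succeq\nu_kv$ and

$$\langle\hat x,\hat s\rangle=\nu_k^2r\mu_0+\nu_k(1-\nu_k)\langle v,x^*+s^*\rangle\le\nu_kr\mu_0.$$

By (5), $\langle x^k-\hat x,s^k-\hat s\rangle=0$. Thus $\nu_k\langle x^k+s^k,v\rangle\le r\mu_k+\nu_kr\mu_0$, which gives both remaining bounds. □

**Lemma 5.2** *If $w_i\ge\dots\ge w_{j-1}\ge0$ and $0\le q_k\le R_k$ for $i\le k\le j$, then*

$$-w_iR_i\le\sum_{k=i}^{j-1}w_k(q_{k+1}-q_k)\le w_iR_i+\sum_{k=i}^{j-1}w_k(R_{k+1}-R_k).$$

*Proof* Summation by parts shows that the middle sum is at least $-w_iq_i$. Apply this also to $R_k-q_k$ in place of $q_k$. □

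### 5.2 The Consequence of A1

**Lemma 5.3** *Suppose that A1 holds. Let a run as in Lemma 5.1 end with $\lambda_K=\mu_K=\pi_K\mu^*$, where $\mu^*>0$. Then, for $0\le k\le K$,*

$$(1-\delta/4)\,\pi_k\mu^*\le\lambda_k\le\mu_k\le\frac{\pi_k\mu^*}{1-\delta/8}.\tag{6}$$

*Proof* Let $\hat\mu_k=\mu_k/\pi_k$ and $\bar\mu=\max_k\hat\mu_k$. By (4),

$$\hat\mu_{k+1}-\hat\mu_k=-\frac{a_k}{\theta_{k+1}}(q_{k+1}-q_k),\qquad0\le q_k\le R_k:=3\bar\mu\theta_k.$$

Note that $\theta_{k+1}-\theta_k=\tau a_k\theta_k$. Lemma 5.2 with $w_k=a_k/\theta_{k+1}$ gives

$$|\hat\mu_j-\hat\mu_i|\le3\bar\mu\Big(a_0+\tau\sum_ka_k^2\Big)\le E\bar\mu.$$

So $\hat\mu_k\ge(1-E)\bar\mu$ for every $k$, and $\mu^*\le\bar\mu\le\mu^*/(1-E)$. This proves the last inequality in (6).

Let $D_k=\mu_k-\lambda_k$. Subtracting (3) from (4) and dividing by $\nu_{k+1}$, we obtain

$$\frac{D_k}{\nu_k}\le\frac{D_{k+1}}{\nu_{k+1}}+a_k(q_{k+1}-q_k)+\tfrac14a_k^2\theta_k\bar\mu.$$

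Sum over $i\le k<K$, and use $D_K=0$ and Lemma 5.2 with $w_k=a_k$. The result is

$$\frac{D_i}{\nu_i}\le\bar\mu\Big(3a_i\theta_i+\big(3\tau+\tfrac14\big)\sum_ka_k^2\theta_k\Big)\le E\bar\mu\theta_i.$$

Hence $\lambda_i=\mu_i-D_i\ge(1-2E)\pi_i\bar\mu$, which proves the first inequality. □

### 5.3 Choosing the Step Sizes to Satisfy A1 and A2

Define $K$ and the numbers $\pi_k$, and through them the $\alpha_k$, by

$$K:=\lceil500\Lambda(\varepsilon)^2/\delta\rceil,\qquad\Lambda(\pi_k)=kh,\qquad h:=\Lambda(\varepsilon/2)/K.\tag{7}$$

For $\tau=0$ all steps have the same size.

**Lemma 5.4** *The choice (7) defines a schedule that satisfies A1 and A2.*

*Proof* Clearly $\pi_K=\varepsilon/2$. Since $\chi\le1/3$,

$$1\le\Lambda(\varepsilon/2)=\Lambda(1/2)+2^{\chi/2}\Lambda(\varepsilon)\le\sqrt5\,\Lambda(\varepsilon).$$

Therefore $h\le Kh^2\le\delta/100$.

The function $\pi=\Lambda^{-1}$ satisfies $(\log\pi)'=-\pi^{\chi/2}$, so it is log-convex. Hence $(1-\tau)\alpha_k=1-\pi_{k+1}/\pi_k$ is nonincreasing in $k$ and at most $h\pi_k^{\chi/2}$. So the $a_k$ are nonincreasing, and $a_k\le\frac32h\pi_k^{\chi/2}$. Next,

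$$\log(1+\tau a_k)\le\tau\alpha_k+\tau a_k^2\le\chi\log(\pi_k/\pi_{k+1})+\tau a_k^2.$$

As $\sum a_k^2\le\frac94Kh^2$, this gives $\theta_k\le2\pi_k^{-\chi}$. Thus $E\le\frac92h+\frac92Kh^2\le\delta/8$. □

## 6 Algorithm and Its Convergence

**Algorithm 1** The input is $\varepsilon,\delta\in\,]0,1/2]$, $\tau\in[0,1/4]$, $\omega\in\{1,\sqrt r\}$ and a starting point $(x^0,y^0,s^0)$.

Step 1 Compute $K$ and $\alpha_0,\dots,\alpha_{K-1}$ from (7).

Step 2 For $k=0,\dots,K-1$, solve (2) at the current point and take a step of size $\alpha_k$.

Lemma 5.3 describes the runs that end at an exactly centered point. We now show that such a run exists.

**Lemma 6.1** *Let a schedule satisfy A1. In class (F) let $\mu^*>0$ be arbitrary, and in class (I) let $\mu^*=(1+\delta/2)\rho^2$. Then some starting point of the class generates a run that satisfies (6) and $\mu_K=\pi_K\mu^*$.*

*Proof* Let $X$ be $\mathcal F^0$ or $\{v:v\succ\rho e\}$, respectively. In both cases $X$ is open in an affine space of dimension $n$. For $\vartheta\in[0,1]$ the schedule $(\vartheta a_k)$ also satisfies A1. Its numbers $\nu_k(\vartheta)$ and $\pi_k(\vartheta)$ are continuous and positive on $[0,1]$.

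Let $U\subset[0,1]\times X$ consist of the pairs for which this schedule and this starting point generate interior points $z^0,\dots,z^K$ with $\lambda_k>\mu_k/2$. Since the direction is continuous, $U$ is relatively open, and

$$F:=x^K-\pi_K(\vartheta)\mu^*(s^K)^{-1}$$

is a continuous map from $U$ to $\mathcal J$.

*The zero set is compact.* At a zero, $\lambda_K=\mu_K=\pi_K(\vartheta)\mu^*$, so Lemma 5.3 applies. By (6) and Lemma 5.1, the iterates are uniformly bounded and the $\lambda_k$ are uniformly positive. By Lemma 2.1(i), the iterates lie in a fixed compact set of interior points. Hence any sequence of zeros has a subsequence whose runs converge to a run satisfying (6) and the terminal equation. This run has $\lambda_k\ge(1-3\delta/8)\mu_k>\mu_k/2$. In class (I) it also has

$$\lambda_{\min}(v)^2=\lambda_0\ge(1-\delta/4)(1+\delta/2)\rho^2>\rho^2.$$

So the limit belongs to $U$.

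*There is a single, nondegenerate zero at $\vartheta=0$.* Here $z^K=z^0$. In class (I), $F=v-\mu^*v^{-1}$ vanishes only at $v=\sqrt{\mu^*}e$, where its derivative is twice the identity. In class (F), $F=x-\mu^*s^{-1}$ vanishes only at the point of the central path with parameter $\mu^*$, which exists and is unique [3]. The derivative is $(\Delta x,\Delta s)\mapsto\Delta x+\mu^*Q_{s^{-1}}\Delta s$ on $\ker A\times\operatorname{range}A^*$. Taking the inner product with $\Delta s$ shows that it is injective.

Proposition 2.2 now gives a zero at $\vartheta=1$. □

### 6.1 Complexity for Infeasible Starting Points

**Theorem 6.1** *Suppose that (P) and (D) have an optimal pair with $\langle x^*,s^*\rangle=0$ and $x^*+s^*\preceq\rho e$, where $\rho>0$. Let $\varepsilon,\delta\in\,]0,1/2]$. Then there is $v\succ\rho e$ with*

$$\|v-\rho e\|_F\le\sqrt\delta\,\|\rho e\|_F$$

*such that Algorithm 1, started at $x^0=s^0=v$ with any $y^0$, keeps all its iterates in $\mathcal N_\infty^-(\delta)$. After $K=\lceil500\Lambda(\varepsilon)^2/\delta\rceil$ iterations, $\mu_K\le\varepsilon\rho^2\le\varepsilon\mu_0$, and both residuals have been multiplied by $\nu_K\le\varepsilon$.*

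*Proof* Apply Lemmas 5.4 and 6.1. Membership in $\mathcal N_\infty^-(\delta)$ follows from (6). We have $\nu_K\le\pi_K=\varepsilon/2$ and $\mu_K=\pi_K\mu^*\le\varepsilon\rho^2$. By (6) again, $\mu_0\le(1+\delta)\rho^2$. Since $v\succ\rho e$, we get $\|v-\rho e\|_F^2\le\operatorname{tr}(v^2)-r\rho^2\le\delta r\rho^2$. □

### 6.2 Complexity for Feasible Starting Points

**Theorem 6.2** *Let $\mathcal F^0\ne\emptyset$, $\mu_0>0$ and $\varepsilon,\delta\in\,]0,1/2]$. Then there is $z^0\in\mathcal F^0$ with $\mu(z^0)=\mu_0$ from which Algorithm 1 keeps all its iterates in $\mathcal N_\infty^-(\delta)$ and reaches $\mu_K\le\varepsilon\mu_0$ in $K=\lceil500\Lambda(\varepsilon)^2/\delta\rceil$ iterations.*

*Proof* Apply Lemmas 5.4 and 6.1 with $\mu^*=\mu_0$. In class (F) the run has $\mu_K=\pi_K\mu(z^0)$, so $\mu(z^0)=\mu^*$. The rest follows from (6) and A2. □

The bounds $\Lambda(\varepsilon)\le\varepsilon^{-\chi/2}\log\varepsilon^{-1}$ and $\Lambda(\varepsilon)\le2\varepsilon^{-\chi/2}/\chi$ give the two main cases.

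**Corollary 6.1** *In Theorems 6.1 and 6.2, $K=\mathcal O(\delta^{-1}\log^2\varepsilon^{-1})$ if $\tau\le1/\log\varepsilon^{-1}$, and $K=\mathcal O(\delta^{-1}\tau^{-2}\varepsilon^{-\tau/(1-\tau)})$ if $\tau>0$. The implied constants are absolute.*

At a small cost, one starting point serves for all accuracies.

**Corollary 6.2** *Let $\tau=0$ and $a_k=1/(80\sqrt{k+3}\log(k+3))$ for all $k\ge0$. Class (I), and class (F) at every gap, contain a starting point whose infinite run stays in $\mathcal N_\infty^-(1/2)$. As $\varepsilon\to0$, this run reduces the gap and the residuals by the factor $\varepsilon$ within $\mathcal O((\log\varepsilon^{-1}\log\log\varepsilon^{-1})^2)$ iterations, with an absolute constant.*

*Proof* Every finite initial part of the schedule satisfies A1 with $\delta=1/2$. For fixed $k$, the $k$th iterates given by Lemma 6.1 lie in a compact set of interior points that does not depend on $K$. A diagonal subsequence gives an infinite run satisfying (6). Finally, $\log\pi_k^{-1}\ge ka_k/2$. □

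*Remark 6.1* Let $\tau>0$ in Theorem 6.2. By (6) and the convexity in Lemma 2.1(i), the segment from $z^k$ to $z^{k+1}$ has $\lambda\ge\frac78\mu_{k+1}\ge\tau\mu_k$, so it lies in $\mathcal N(\tau,\beta)$. The run is therefore the one generated by the algorithm of [10] when its $k$th step is capped at $\alpha_k$. We claim no upper bound for the uncapped largest-step rule. In Theorem 6.1 the stepwise safeguard $\mu_{k+1}\ge(1-\alpha_k)\mu_k$ of [10] is not enforced, but (6) gives the cumulative form $\mu_k\ge(1-\delta)\nu_k\mu_0$.

## 7 Lower Bounds

The lower bounds use linear programs of very large rank. They concern feasible starts and arbitrary step sizes in $[0,1]$.

### 7.1 Technical Lemmas

Let $M$ and $J$ be positive integers, $\kappa>0$ and $\ell=J\kappa$. Consider

$$\min\ \kappa\sum_{j=1}^Jx_j'\quad\text{s.t.}\quad x_1=\dots=x_M=:u,\quad x_j'-x_j''=u-j\kappa\ \ (1\le j\le J),\quad x_0=1-u,\tag{8}$$

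with all variables nonnegative. Dual feasibility means

$$s_j'+s_j''=\kappa,\qquad t:=s_1+\dots+s_M=s_0+\sum_js_j''.$$

In Sect. 7.3 we omit $x_0$ and its constraint, and set $s_0=0$. Both versions are strictly feasible. Put $g_0=x_0s_0$ and $g_j=x_j's_j'+x_j''s_j''$. The gap $G=r\mu$ satisfies

$$G=ut+\sum_{j\ge0}g_j\ \ge\ \max\Big\{s_0,\ \kappa\sum_{j\ge1}[u-j\kappa]_+\Big\}.\tag{9}$$

Indeed, $ut+g_0\ge s_0$, and $us_j''+x_j's_j'\ge\kappa[u-j\kappa]_+$.

Let $\eta_j$ be $s_j'$, $\kappa$ or $s_j''$ according as $u>j\kappa$, $u=j\kappa$ or $u<j\kappa$. It is upper semicontinuous in the iterate, and

$$\eta_j\le\kappa,\qquad\eta_j|u-j\kappa|\le g_j.\tag{10}$$

We treat runs in two settings.

(a) $\tau>0$, $\omega\in\{1,\sqrt r\}$, and all iterates lie in $\mathcal N(\tau,\beta)$.

(b) $\omega=1$, and all iterates satisfy $\lambda\ge\gamma\mu$ for a fixed $\gamma>0$.

A superscript $+$ marks the next iterate, and $\mathrm du=u^+-u$, and so on. Each pair $(x,s)$ of complementary coordinates obeys

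$$s\,\mathrm dx+x\,\mathrm ds=\alpha(\xi-xs),\qquad\xi:=\tau\mu+(\omega-1)[\tau\mu-xs]_+\le\tau G/\sqrt r.\tag{11}$$

The sum of all the $\xi$ is $\sigma G$. In (a), $\tau\le\sigma\le3\tau/2$ by the Cauchy–Schwarz inequality. In (b), $\sigma=\tau$.

Fix $\kappa,J,K,G_0,\varepsilon$ and $\delta$. Suppose that for infinitely many $M$ there is a feasible run of length $K$ with initial gap $G_0$, $z^0\in\mathcal N_\infty^-(\delta)$ and $G_K\le\varepsilon G_0$. Shorter runs may be padded with zero steps. Call the pairs other than $(x_1,s_1),\dots,(x_M,s_M)$ *special*. By (9), the special pairs and $u,t,G,\alpha,\sigma$ are bounded at every step. A subsequential limit of them as $M\to\infty$ is a *limit run*. It satisfies the linear constraints, (9), (10) and

$$sx^++xs^+=(2-\alpha)xs\quad\text{for special pairs},\tag{12}$$

$$t\,\mathrm du+u\,\mathrm dt=\alpha(\sigma G-ut),\qquad G^+=(1-\alpha+\alpha\sigma)G,\qquad\sum_{j\ge0}g_j^0\le\delta G_0.\tag{13}$$

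Special coordinates may vanish in the limit. Since $\sigma\ge\tau$, Bernoulli's inequality gives

$$1-\alpha\le(G^+/G)^{1+\chi}.\tag{14}$$

To prove a lower bound for large $M$, it suffices to prove it for limit runs.

**Lemma 7.1** *Consider a step of a limit run and an index $j\ge1$. Suppose that we are in setting (b), or that $u>j\kappa$ and $(x_j'',s_j'')\ne(0,0)$. Then*

$$g_j^+\le(1-\alpha)g_j+\min\{\alpha^2g_j/2,\ \alpha\eta_j|\mathrm du|\}.\tag{15}$$

*Proof* We work before the limit and omit the subscript $j$. Put

$$H=(x'/s'+x''/s'')^{-1},\qquad\zeta=\xi'/s'-\xi''/s''.$$

From (11) and the constraints,

$$g^+=(1-\alpha)g+\alpha(\xi'+\xi'')+\mathrm ds'\,\mathrm du,\qquad\mathrm ds'=-H\big(\mathrm du+\alpha(u-j\kappa)-\alpha\zeta\big).$$

In setting (b), $H\zeta^2\le2\xi'^2/(x's')+2\xi''^2/(x''s'')\le4\tau^2\mu/\gamma\to0$. Under the other hypothesis, $x's''+x''s'$ has a positive limit, so

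$$H\zeta=\frac{\xi's''-\xi''s'}{x's''+x''s'}\to0.$$

In both cases,

$$\mathrm ds'\,\mathrm du\le-\tfrac12H(\mathrm du)^2+\alpha H|u-j\kappa||\mathrm du|+o(1).$$

Now $H|u-j\kappa|\le\eta$, because $u-j\kappa\le x'$ and $j\kappa-u\le x''$. So the first two terms together are at most $\alpha\eta|\mathrm du|$. They are also at most $\alpha^2H(u-j\kappa)^2/2\le\alpha^2g/2$. Let $M\to\infty$. □

**Lemma 7.2** *In a limit run, let $Z=\{u^0,\dots,u^K\}$ and $u^0>j\kappa\ge u^K$. Let $k(j)$ be the first $k$ with $u^{k+1}\le j\kappa$. Then $g_j^{k(j)}\ge\frac12\kappa\operatorname{dist}(j\kappa,Z)$.*

*Proof* At this step $x_j'\ge u-j\kappa$. By (12), $2x_j''s_j''\ge s_j''x_j''^+\ge s_j''(j\kappa-u^+)$. Now use $s_j'+s_j''=\kappa$. □

Thus a long step needs large products $g_j$ at the breakpoints that it crosses. We shall show that these must be present from the start.

### 7.2 A Fixed Centering Parameter

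**Theorem 7.1** *For $\tau\in\,]0,1/4]$ there are $C_\tau,\varepsilon_\tau>0$ with the following property. For all $0<\varepsilon\le\varepsilon_\tau$ and $\delta\in\,]0,1]$ there are a strictly feasible linear program and $\mu_0>0$ such that every feasible run in setting (a) with $\mu(z^0)=\mu_0$, $z^0\in\mathcal N_\infty^-(\delta)$ and $\mu_K\le\varepsilon\mu_0$ has*

$$K\ge\varepsilon^{-\tau/(1-\tau)}/(C_\tau\delta).$$

*For $\delta=1$ this covers every feasible starting point in $\mathcal N(\tau,\beta)$ with $\mu(z^0)=\mu_0$.*

*Proof* Here $C$ denotes positive constants depending only on $\tau$. Take (8) with $\ell=\tau/8$ and $G_0=\ell^2/(10\varepsilon)$. Given $K$, choose $\kappa$ small, and consider a limit run. By (9), $u^K<\ell/2$.

The neighborhood gives $ut\ge\tau G/2$. Before the limit, the orthogonality of $\Delta x$ and $\Delta s$ gives, as in [10, Lemma 5.3],

$$\sum\frac xs(\Delta s)^2\le\sum\frac{(\xi-xs)^2}{xs}\le G+\frac{r(\beta\tau\mu)^2}{(1-\beta)\tau\mu}\le2G,$$

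where the sums run over all pairs. The left side is at least $(u/t)(\Delta t)^2$. Hence $\psi:=\mathrm dt/t$ satisfies $|\psi|\le C\alpha$.

Whenever $G\ge1$, the relations $s_0\le G$, $0\le t-s_0\le\ell$ and $u\le1$ give

$$\tau G/2\le t\le2G,\qquad s_0\ge\tau G/4,\qquad u\ge\tau/4=2\ell.\tag{16}$$

Let $G^*\ge1/\tau$ be a large constant, and take $\varepsilon_\tau$ so small that $G_0>G^*$. Let $k^*$ be the first index with $G_k\le G^*$. Since $G^+\ge\tau G$, (16) holds for all $k\le k^*$.

*Step 1: $\sum_{k<k^*}\alpha_k|\mathrm du^k|\le C$.* Consider a step with $k<k^*$. Let $f(\psi)=(1+\psi)(1-\alpha-\psi)$ and $\psi'=\mathrm ds_0/s_0$. By (16), $|\psi'-\psi|\le C/G$ and $1+\psi\ge\tau^2/4$. By (12) and (13),

$$g_0^+=f(\psi')g_0,\qquad\frac{u^+t^+}{ut}\ge f(\psi)+\alpha\tau(1+\psi).$$

The function $f$ is concave and $|f'(\psi)|\le C\alpha$. So $f(\psi')\le f(\psi)+C\alpha/G$. For large $G^*$ this yields

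$$f(\psi')\le\frac{u^+t^+}{ut}-\frac{\alpha\tau^3}8.$$

Since $u^+t^+/(ut)\le2/\tau$, the ratio $g_0/(ut)$ is multiplied by at most $1-\alpha/C$ in this step. Initially it is at most $2/\tau$. Hence, for $k\le k^*$,

$$1-u^k=g_0^k/s_0^k\le C\exp\Big(-\sum_{i<k}\alpha_i/C\Big).$$

For $k<k^*$ the same bound holds for $|\mathrm du^k|$. The claim follows because $\alpha_k\le1$.

*Step 2: $g_j^{k(j)}\le CG_0^{-1-\chi}g_j^0$ whenever $\ell/2\le j\kappa\le\ell$.* By (16), $k(j)\ge k^*$. Put $\Phi=\max\{2x_j's_j',\,x_j''s_j''\}$. We first check that

$$\Phi^+\le(1-\alpha/2)\Phi\qquad\text{if }u,u^+>j\kappa.\tag{17}$$

For a special pair other than $(0,0)$, (12) gives $x^+s^+\le(1-\alpha/2)^2xs$. Since $x_j'>0$, only the case $x_j''=s_j''=0$ remains. Call such a step *singular*. Then $s_j'=\kappa$, and $x_j''^+s_j''^+\le\kappa x_j'^+\le(2-\alpha)x_j's_j'$. This proves (17). As $g_j\le\frac32\Phi\le3g_j$, we obtain $g_j^{k'}\le3g_j^k$ for $k\le k'\le k(j)$.

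In a nonsingular step with $k<k^*$, (10) and (16) give $\eta_j\le g_j/\ell$. By (14), (15) and $G^+\ge\tau G$, the quantity $g_j/G^{1+\chi}$ is multiplied by at most $1+C\alpha|\mathrm du|$. By Step 1, the product of all these factors is at most $C$.

In a singular step with $k<k^*$, we have $\Phi=2\kappa(u-j\kappa)\in[2\kappa\ell,2\kappa]$. Let $k_1$ and $k_2$ be the first and last such steps, if there are any. Then (17) gives $\sum_{k_1\le k\le k_2}\alpha_k\le C$. Since $G^+/G\ge\tau^\alpha$, it follows that $G_{k_2+1}\ge G_{k_1}/C$. So $g_j/G^{1+\chi}$ grows by at most a factor $C$ over this whole block of steps.

Altogether, $g_j^{k(j)}\le3g_j^{k^*}\le C(G^*/G_0)^{1+\chi}g_j^0$, as claimed.

*Step 3: counting.* The set $Z$ cuts $[\ell/2,\ell]$ into at most $K$ intervals. Hence the integral of $\operatorname{dist}(\cdot,Z)$ over $[\ell/2,\ell]$ is at least $\ell^2/(16K)$. This function is $1$-Lipschitz. So, for small $\kappa$, Lemma 7.2, Step 2 and (13) give

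$$\frac{\ell^2}{64K}\le\sum_{j\kappa\ge\ell/2}g_j^{k(j)}\le C\delta G_0^{-\chi}\le C\delta\varepsilon^\chi.\qquad\square$$

**Corollary 7.1** *Let $\tau\in\,]0,1/4]$, $\Gamma\ge1$ and $K\ge1$. There are a strictly feasible linear program and $\mu_0>0$ such that no feasible run in setting (a) with $\mu(z^0)=\mu_0$ and $\max_ix_i^0s_i^0\le\Gamma\mu_0$ reaches $\mu\le\varepsilon_\tau\mu_0$ within $K$ steps.*

*Proof* For such starts the limit run has $g_j^0=0$ for all $j$. This contradicts Steps 2 and 3. □

### 7.3 All Centering Parameters

**Theorem 7.2** *There are absolute constants $C_1,\delta_0>0$ with the following property. For all $\tau\in[0,1/4]$, $0<\varepsilon\le1/64$, $0<\delta\le\delta_0$ and $\gamma>0$ there are a strictly feasible linear program and $\mu_0>0$ such that every feasible run in setting (b) with $\mu(z^0)=\mu_0$, $z^0\in\mathcal N_\infty^-(\delta)$ and $\mu_K\le\varepsilon\mu_0$ has*

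$$K\ge\frac{\Lambda(\varepsilon)^2}{C_1\delta}\ge\frac{\log^2\varepsilon^{-1}}{C_1\delta}.$$

*Proof* Now $C$ denotes absolute constants. The symbol $o(1)$ refers to $\kappa\to0$ with $K,\varepsilon,\delta$ fixed, uniformly over limit runs. Take (8) without $x_0$, with $\ell=2$, $G_0=1$ and $\kappa\le\sqrt{\delta\varepsilon}$. Truncate the limit run so that $G_k>\varepsilon$ for $k<K$. By (9), $u<2$ throughout.

Put $N=\kappa+\sum_j\eta_j$. The equation $t=\sum s_j''$ gives $|t-u|\le N$. Also (12) gives $|\mathrm ds_j''|\le\eta_j$. Hence

$$|\mathrm dt|\le N,\qquad|\mathrm du|\le2N+N^+.\tag{18}$$

For any index set $I$, split the sum at $|u-j\kappa|=(\sum_Ig_j)^{1/2}$ and use (10). This gives

$$\sum_{j\in I}\eta_j\le3\Big(\sum_{j\in I}g_j\Big)^{1/2}+\kappa.\tag{19}$$

Let $I_l=\{j:2^{-l}<j\kappa\le2^{1-l}\}$ for $l\ge0$. For $k'\le K$ define

$$\Omega_l=\sum_{j\in I_l}\max_{k\le k'}\frac{g_j^k}{G_k^{1+\chi}},\qquad\Omega=\sum_l\Omega_l.$$

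We prove $\Omega\le2\delta$ by induction on $k'$. For $k'=0$ this follows from (13). Assume it for $k'-1$.

*Step 1: the steps are short.* Consider a step with $k<k'$. By (15), $g_j^+\le g_j$, and by the hypothesis $\sum g_j\le2\delta G$. So (19) gives $N,N^+\le C\sqrt{\delta G}$. Also $(1-2\delta)G\le ut\le G$. Hence $u$ and $t$ are within $C\sqrt{\delta G}$ of $\sqrt G$. By (13) and (18),

$$\alpha+\frac{|\mathrm du|}{\sqrt G}\le C\,\frac{N+N^+}{\sqrt G}\le C\sqrt\delta.\tag{20}$$

For small $\delta_0$ we conclude that

$$G^+\ge0.9G,\qquad0.9\sqrt G\le u,u^+\le1.1\sqrt G.\tag{21}$$

In particular, $\Omega\le4\delta$ for the index $k'$.

*Step 2: closing the induction.* For the same step, choose $i\ge0$ with $2^{-i-1}<\sqrt G\le2^{-i}$. Put $W_l=\Omega_lG^\chi$, with $\Omega_l$ taken for the index $k'$. At both ends of the step,

$$\sum_{j\in I_l}g_j\le W_lG,\qquad\sum_{j\in I_l}\eta_j\le C\sqrt G\,2^{-|l-i|}.\tag{22}$$

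For $l\ge i-2$, the second bound follows from $\kappa|I_l|\le2^{1-l}$. For $l<i-2$, it follows from (10), since $j\kappa-u\ge2^{-l-1}$.

Only $\mathcal O(\log\kappa^{-1})$ of the sets $I_l$ are nonempty. Let $S$ be the sum over $j$ of the minima in (15). By (19), (20) and (22),

$$S\le C\alpha G\Big(\sum_l\min\{W_l^{1/2},2^{-|l-i|}\}\Big)\Big(\sum_l\min\{W_l,2^{-|l-i|}\}\Big)+o(1).$$

Let $B_i=\sum_l\Omega_l2^{-|l-i|/4}$, so that $W_l\le B_iG^\chi2^{|l-i|/4}$. By the inequality $\min\{X,Y\}\le X^{3/4}Y^{1/4}$, the two sums are at most $C(B_iG^\chi)^{3/8}$ and $C(B_iG^\chi)^{3/4}$. Since $G\le1$,

$$S\le C\alpha G^{1+\chi}B_i^{9/8}+o(1).$$

The steps with a given $i$ have total size at most $C$, because $G^+/G\le\exp(-3\alpha/4)$. Moreover, $\sum_iB_i\le C\Omega\le C\delta$. Summing (15) with the help of (14) and (21), we find

$$\Omega\le\delta+C\sum_iB_i^{9/8}+o(1)\le\delta+C\delta^{9/8}+o(1).$$

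This is at most $2\delta$ for small $\delta_0$ and $\kappa$, which completes the induction.

*Step 3: counting.* By (21), $u^0>1/2$ and $u^K<2\sqrt\varepsilon$. For $j\kappa\in[2\sqrt\varepsilon,1/2]$, (21) also gives $G_{k(j)}\le C(j\kappa)^2$. So Lemma 7.2 yields

$$\int_{2\sqrt\varepsilon}^{1/2}\operatorname{dist}(y,Z)\,y^{-2-2\chi}\,dy\le C\Omega+o(1)\le C\delta.$$

The set $Z$ cuts the range of integration into at most $K$ intervals. By (21), the endpoints of each have ratio at most $2$. Each interval therefore contributes at least $C^{-1}(\int y^{-1-\chi}dy)^2$, the integral being taken over that interval. By the Cauchy–Schwarz inequality,

$$CK\delta\ge\Big(\int_{2\sqrt\varepsilon}^{1/2}y^{-1-\chi}dy\Big)^2=\frac14\Big(\int_{4\varepsilon}^{1/4}y^{-1-\chi/2}dy\Big)^2.$$

For $\varepsilon\le1/64$, the last range contains $[4\varepsilon,16\varepsilon]$ and $[1/16,1/4]$. Comparing these with $[\varepsilon,4\varepsilon]$ and $[1/4,1]$ shows that the last integral is at least $\Lambda(\varepsilon)/4$. □

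## 8 Conclusion

The rank disappears from the iteration bound for SCP when the starting point may be chosen within a wide neighborhood and the step sizes follow a fixed schedule. This holds for feasible starts, for infeasible starts that dominate an optimal pair, and for every continuous commutative scaling. With $\tau\le1/\log\varepsilon^{-1}$, $\mathcal O(\log^2\varepsilon^{-1})$ iterations suffice. For the direction and neighborhood of [10] with fixed $\tau$, the worst-case count from the best feasible start, with the best step sizes, is $\Theta(\varepsilon^{-\tau/(1-\tau)})$. At $\tau=1/4$ it is $\Theta(\varepsilon^{-1/3})$.

We have not proved lower bounds for infeasible starts, nor a lower bound uniform in $\tau$ for $\omega=\sqrt r$. The main open question is whether a good starting point can be found, for some useful class of problems, at less cost than solving them.

## References

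1. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica **4**, 373–395 (1984)
2. Nesterov, Y., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. **22**, 1–42 (1997)
3. Faybusovich, L.: Linear systems in Jordan algebras and primal–dual interior-point algorithms. J. Comput. Appl. Math. **86**, 149–175 (1997)
4. Schmieta, S.H., Alizadeh, F.: Extension of primal–dual interior point algorithms to symmetric cones. Math. Program. **96**, 409–438 (2003)
5. Zhang, Y.: On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. SIAM J. Optim. **4**, 208–227 (1994)
6. Mizuno, S.: Polynomiality of infeasible-interior-point algorithms for linear programming. Math. Program. **67**, 109–119 (1994)
7. Rangarajan, B.K.: Polynomial convergence of infeasible-interior-point methods over symmetric cones. SIAM J. Optim. **16**, 1211–1229 (2006)
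8. Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal–dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)
9. Li, Y., Terlaky, T.: A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$ iteration complexity. SIAM J. Optim. **20**, 2853–2875 (2010)
10. Liu, H., Yang, X., Liu, C.: A new wide neighborhood primal–dual infeasible-interior-point method for symmetric cone programming. J. Optim. Theory Appl. (2013). doi:10.1007/s10957-013-0303-y
11. Yang, X., Liu, H., Zhang, Y.: An arc-search infeasible-interior-point method for symmetric optimization in a wide neighborhood of the central path. Optim. Lett. (2017). doi:10.1007/s11590-016-0997-5
12. Gu, G., Zangiabadi, M., Roos, C.: Full Nesterov–Todd step infeasible interior-point method for symmetric optimization. Eur. J. Oper. Res. **214**, 473–484 (2011)
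13. Lee, Y.T., Sidford, A.: Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. In: Proc. FOCS (2014)
14. Song, Z., Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
15. Mądry, A.: Navigating central path with electrical flows: from flows to matchings, and back. In: Proc. FOCS (2013)
16. Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619 (2025)
17. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal–dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
18. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
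19. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
20. Monteiro, R.D.C., Adler, I., Resende, M.G.C.: A polynomial-time primal–dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**, 191–214 (1990)
21. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
22. Lloyd, N.G.: Degree Theory. Cambridge University Press, Cambridge (1978)
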